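# Global Optimality of Single-Timescale Actor-Critic beyond the Linear Quadratic Regulator: A Study on Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

On continuous state-action spaces, single-timescale actor-critic is known to reach the global optimum of the linear quadratic regulator (LQR). General guarantees rest on a distribution mismatch coefficient, which in continuous control is typically infinite or exponentially large. We remove this coefficient for control problems whose total cost is convex in the action sequence. The dynamics and the optimal policy may both be nonlinear. Our main tool is a log-Sobolev inequality for control, which bounds the optimality gap of a policy by the mean squared gradient of its advantage function under its own state-action distribution. For unknown analytic dynamics with Gaussian noise, we deduce that a single-sample actor-critic is $\epsilon$-optimal among all policies for the entropy-regularized discounted cost after $\tilde{\mathcal O}(\epsilon^{-1})$ samples in any fixed dimension. This order is already necessary for LQR. We assume neither coverage, nor realizability, nor any property of the iterates.

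## 1 Introduction

| Reference | Problem | Guarantee | Samples |
|---|---|---|---|
| Chen et al. [2021]; Olshevsky and Gharesifard [2023] | finite actions | stationary point | $\mathcal O(\epsilon^{-2})$ |
| Kumar et al. [2026]; Hamza and Chen [2026] | finite states and actions | global | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Chen, Duan and Zhao [2024] | LQR | global | $\mathcal O(\epsilon^{-2})$ |
| Zhou and Lu [2023]; Ju et al. [2022] | LQR, multi-sample updates | global | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| **This paper** | **convex control, nonlinear dynamics** | **global** | $\tilde{\mathcal O}(\epsilon^{-1})$ |

*Table 1: Guarantees for actor-critic. The cost criteria differ between rows. Ours is discounted and has a fixed entropy weight.*

Actor-critic (AC) methods are a standard tool in continuous control. In their usual form, the actor and the critic each take one step per sample, with stepsizes of the same order. Chen, Duan and Zhao [2024] asked whether such a method can find a globally optimal policy when states and actions are continuous. They proved that it does for LQR, provided the iterates stay uniformly stabilizing.

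LQR is special in one decisive respect. Its value functions are quadratic, so data from any region determine them everywhere. In other problems, an on-policy critic is accurate only where the current policy goes, whereas the performance difference lemma needs accuracy where the optimal policy goes.

General analyses bridge this gap with a mismatch coefficient, a norm of the density ratio between the two distributions. If the noise has standard deviation $\sigma$ and the optimal controller shifts the state by a distance $D$, this ratio is unbounded and has second moment $e^{D^2/\sigma^2}$. This leaves the following question.

*Can single-timescale AC, using only on-policy data, find the optimal policy when that policy is nonlinear and its value function has no known parametric form?*

We answer it for convex stochastic control. Our contributions are as follows.

- We prove a gradient domination inequality with no mismatch coefficient (Theorem 2). Its constant depends only on the convexity modulus and the input-to-state gain.
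- We prove that the last iterate of a single-sample AC is within $\tilde{\mathcal O}(1/T)$ of the optimum over all history-dependent policies (Theorem 1). In fixed dimension, the bound is polynomial in the action range, the inverse noise level, the inverse entropy weight and the horizon.
- We obtain the same rate for unstable linear systems with unbounded actions and strongly convex costs (Corollary 1), with a matching lower bound (Proposition 1).
- We obtain polynomial sample complexity without regularization or strong convexity. This includes the time-average cost on a single trajectory (Corollary 2).

Our algorithm is not identical to that of Chen, Duan and Zhao. It uses polynomial features of growing degree, a Gibbs actor and a preconditioned critic. Its stepsize ratio is constant during a run but depends polylogarithmically on $T$. The number of features is exponential in the dimension, and we count samples rather than arithmetic operations.

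### 1.1 Related Work

**Actor-Critic methods.** Table 1 lists the closest finite-time results. With function approximation, global guarantees rely on mismatch, concentrability or feature coverage conditions [Kakade and Langford, 2002; Agarwal et al., 2021; Fu et al., 2021; Bhandari and Russo, 2024]. Our last proof step solves an interconnected system of error bounds, following Olshevsky and Gharesifard [2023] and Chen, Duan and Zhao [2024].

**RL algorithms for LQR and convex control.** Fazel et al. [2018] proved gradient domination for LQR. Na and Lee [2026] proved stability of a deterministic single-loop AC for LQR, and Han et al. [2023] treated nearly linear-quadratic systems in a parametric class. For linear dynamics and convex costs, Plevrakis and Hazan [2020] compete with linear controllers, while Guo et al. [2023] estimate the model and solve it exactly. Reisinger et al. [2023] and Šiška and Szpruch [2024] use convexity to prove convergence of gradient methods with a known model. We know of no earlier mismatch-free sample bound for on-policy AC against all policies in this class.

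**Functional inequalities.** Theorem 2 combines two classical arguments. One is the sufficiency proof for the maximum principle [Mangasarian, 1966]. The other is the transport proof [Cordero-Erausquin, 2002] of the log-Sobolev inequality of Bakry and Émery [1985].

**Notation.** We write $z=(x,u)\in\mathbb R^d\times\mathbb R^k$ and $n=d+k$. The index $j$ counts system time and $t$ counts iterations. Norms are Euclidean or spectral, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Gradients of locally Lipschitz functions are taken almost everywhere. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Policies and Value Functions

Consider the system
$$x_{j+1}=F(x_j,u_j)+w_j,\qquad x_0=y_0+w_{-1},\qquad u_j\in\mathcal U=[-r,r]^k,$$
where the $w_j\sim\mathcal N(0,D_0)$ are independent of each other and of $y_0$. A policy draws $u_j$ from a density $\pi_j$ on $\mathcal U$, which may depend on the history. For $\gamma\in(0,1)$ and $\tau\in(0,1]$, its cost is
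$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^j\big[c(z_j)+\tau\log\pi_j(u_j)\big].$$
Let $J^*$ be the infimum over all policies. The weight $\tau$ plays the role of the fixed exploration variance in LQR.

For a Markov policy $\pi$, let $\mu_\pi=(1-\gamma)\sum_j\gamma^j\,\mathrm{Law}(z_j)$, with state marginal $\rho_\pi$. This is the stationary distribution of the system that restarts with probability $1-\gamma$ at each step.

Let $V_\pi(x)$ be the expected discounted sum from $x_0=x$, without the factor $1-\gamma$. Put $PV(z)=\mathbb E\,V(F(z)+w)$, and define the Q-value and the advantage by
$$Q_\pi=c+\gamma PV_\pi,\qquad \mathcal A_\pi=Q_\pi+\tau\log\pi-V_\pi .$$
Write $P_\pi$ for the transition operator under $\pi$, on states or on state-action pairs. Subtracting two Bellman equations gives the performance difference identities
$$V_{\pi'}-V_\pi=\sum_{j\ge0}\gamma^jP_{\pi'}^j\psi,\qquad J(\pi')-J(\pi)=\mathbb E_{\rho_{\pi'}}\psi,\tag{1}$$
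where
$$\psi(x)=\mathbb E_{u\sim\pi'(\cdot|x)}\mathcal A_\pi(x,u)+\tau\,\mathrm{KL}\big(\pi'(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$
Since $\gamma\mu_\pi P_\pi\le\mu_\pi$, Jensen's inequality gives
$$\|\gamma P_\pi g\|_{L^2(\mu_\pi)}\le\sqrt\gamma\,\|g\|_{L^2(\mu_\pi)}.\tag{2}$$
The same bound holds for $\gamma P_\pi$ on $L^2(\rho_\pi)$ and for $\gamma P:L^2(\rho_\pi)\to L^2(\mu_\pi)$.

### 2.2 Convex Stochastic Control

**Assumption 1 (Regularity).** A known number $\Pi\ge2$ bounds $n$, $r$, $1/r$, $\|D_0\|$, $\|D_0^{-1}\|$ and $\|F(0)\|$, and $\mathbb E\exp(\|y_0\|^2/\Pi^2)\le2$. Moreover:

(a) The unknown map $F$ extends holomorphically to $\mathbb S=\{z\in\mathbb C^n:\|\mathrm{Im}\,z\|<1/\Pi\}$, with $\|DF\|\le\Pi$ there. For all $j$ and all real $z_1,\dots,z_j$,
$$\|\partial_xF(z_j)\cdots\partial_xF(z_1)\|\le\Pi(1-1/\Pi)^j .$$

(b) The cost is $c=c_0+c_1$. The part $c_0$ is known and locally Lipschitz, with $|c_0|+\|\nabla c_0\|\le\Pi(1+\|z\|^2)$. The part $c_1$ is unknown and holomorphic on $\mathbb S$, with $|c_1|\le\Pi(1+\|z\|^2)$ there.

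For a linear system, a stabilizing initial gain provides the decay in (a). In (b), either part may be zero, so known nonsmooth costs and unknown analytic costs are both covered.

**Assumption 2 (Convexity).** There is a known $m\in(0,1]$ such that, for almost every initial state and noise sequence, the map
$$(u_j)_{j\ge0}\longmapsto\sum_{j\ge0}\gamma^j\Big(c(x_j,u_j)-\frac m2\|u_j\|^2\Big)$$
is convex on $\mathcal U^{\mathbb N}$.

This assumption concerns open-loop action sequences. It does not make $Q_\pi$ convex, nor $J$ convex in the parameters of a feedback policy. Section 5 gives examples.

**Lemma 1 (State bounds).** Under Assumption 1 and any policy, $x_j=y_j+w_{j-1}$ with $y_j$ independent of $w_{j-1}$. The sub-Gaussian norms of $\|x_j\|$ and $\|y_j\|$ are at most $\Pi^{O(1)}$, uniformly in $j$.

## 3 Single-sample Single-timescale Actor-Critic

Fix the number of iterations $T\ge3$. For absolute constants $C_1\le C_2$, set
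$$R=(\Pi\log T)^{C_1},\qquad p=\lceil(\Pi\log T)^{C_2}\rceil,\qquad\bar\omega=\frac{(\Pi\log T)^{C_2}}{1-\gamma},\qquad L=\frac{(\Pi\log T)^n}{(1-\gamma)m\tau}.$$
Throughout, $\Lambda$ denotes a deterministic quantity at most $L^C$, where $C$ depends only on $C_1$ and $C_2$. Its value may change from line to line.

Let $\mathcal Z=[-R,R]^d\times\mathcal U$. The vector $\phi(z)\in\mathbb R^M$, with $M=(p+1)^n$, lists the orthonormal tensor Chebyshev polynomials on $\mathcal Z$ of degree at most $p$ in each variable. Let $\bar x$ be the projection of $x$ onto $[-R,R]^d$, and extend $\phi$ by $\phi(x,u)=\phi(\bar x,u)$. Define
$$f_\theta(x,u)=c_0(\bar x,u)+\phi(x,u)^\top\theta,\qquad\pi_\theta(u|x)\propto\exp\big(-f_\theta(x,u)/\tau\big).$$
The actor is $\pi_\theta$ and the critic is $f_\omega$. Both parameters lie in $\mathcal B=\{v:\|v\|\le\bar\omega\}$. We write $Q_\theta$ for $Q_{\pi_\theta}$, and similarly for other quantities.

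**Lemma 2 (Critic target).** Suppose Assumption 1 holds, $T\ge L$, and $C_2$ is large enough given $C_1$. For every $\theta\in\mathcal B$:

1. $|f_\theta|\le\Lambda$, and $f_\theta$ and $\log\pi_\theta$ are $\Lambda$-Lipschitz on $\mathbb R^d\times\mathcal U$.
2. $V_\theta$, $Q_\theta$ and their gradients are bounded by $\Lambda(1+\|x\|^2)$.
3. There is $\omega^*(\theta)\in\mathcal B$, measurable in $\theta$, such that $Q_\theta-f_{\omega^*(\theta)}$ and its gradient have norm at most $1/T$ on $\mathcal Z$.

**Algorithm 1.** Take stepsizes $\alpha,\beta,b$. Initialize $\theta_0,\omega_0\in\mathcal B$ and $\Sigma_0=I/T$. For $t=0,\dots,T-1$, with $\pi_t=\pi_{\theta_t}$:

1. Sample $z_t\sim\mu_{\pi_t}$. Observe $c(z_t)$ and the next state $x_t'$, and draw $u_t'\sim\pi_t(\cdot|x_t')$.
2. $\delta_t=c(z_t)+\gamma\big[f_{\omega_t}(z_t')+\tau\log\pi_t(u_t'|x_t')\big]-f_{\omega_t}(z_t)$.
3. $\Sigma_{t+1}=(1-b)\Sigma_t+b\big(\phi(z_t)\phi(z_t)^\top+I/T\big)$.
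4. $\omega_{t+1}=\mathrm{proj}_{\mathcal B}\big(\omega_t+\beta\delta_t\Sigma_{t+1}^{-1}\phi(z_t)\big)$, projecting in the norm $\|\cdot\|_{\Sigma_{t+1}}$.
5. $\theta_{t+1}=\theta_t+\alpha(\omega_t-\theta_t)$.

Line 1 corresponds to the stationary sampling of Chen, Duan and Zhao [2024]. Here a rollout of geometric length implements it exactly, using $1/(1-\gamma)$ transitions on average.

Lines 3 and 4 are TD(0) with the preconditioner of Choi and Van Roy [2006] and exponential forgetting. Line 5 is the entropy-regularized natural policy gradient step [Cen et al., 2022]. There is no exploration bonus.

## 4 Main Theory

All proofs are in the Supplementary Material.

**Theorem 1.** There are absolute constants $C_1,C_2,C_3$ with the following property. Suppose Assumptions 1 and 2 hold, put $S=L^{C_3}$, and let $T\ge2S^2$. Choose
$$\alpha=\frac ST,\qquad b=\frac{S^2}T,\qquad\beta=\frac{4b}{1-\gamma}.$$
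Then
$$\mathbb E\,J(\pi_T)-J^*\le\frac{S^3}T .$$
The critic error $\mathbb E\|f_{\omega_t}-Q_{\pi_t}\|^2_{L^2(\mu_{\pi_t})}$, averaged over the last $\lfloor T/S\rfloor$ iterations, is also at most $S^3/T$.

For a fixed problem, $S$ is polylogarithmic in $T$, so the sample complexity is $\tilde{\mathcal O}(\epsilon^{-1})$. Convexity enters only through the next theorem.

Given a trajectory $(z_j)$ and action perturbations $(v_j)$, define the linearized response by
$$\eta_0=0,\qquad\eta_{j+1}=DF(z_j)(\eta_j,v_j).\tag{3}$$
Let $\Gamma$ be such that $\sum_j\gamma^j\|\eta_j\|^2\le\Gamma^2\sum_j\gamma^j\|v_j\|^2$ always holds. By Assumption 1(a) and Young's convolution inequality, $\Gamma=\Pi^3$ is admissible.

**Theorem 2 (On-policy gradient domination).** Suppose Assumptions 1 and 2 hold. Every Markov policy $\pi$ with $\log\pi$ Lipschitz on $\mathbb R^d\times\mathcal U$ satisfies
$$J(\pi)-J^*\le\frac{1+\Gamma^2}{2m}\;\mathbb E_{\mu_\pi}\|\nabla_z\mathcal A_\pi\|^2 .$$

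The right side does not involve the optimal policy, and its constant does not involve the noise level. If $F=0$ and $c$ depends only on $u$, the theorem is the Bakry–Émery inequality for the density proportional to $e^{-c/\tau}$, with the classical constant.

Because Theorem 1 is polynomial in $r$, the action range may grow with $T$.

**Corollary 1 (Unbounded actions).** Let $\mathcal U=\mathbb R^k$ and $F(x,u)=Ax+Bu$, with $A$ possibly unstable. Let $K_0$ be a known gain. Suppose that, in terms of the new input $u+K_0x$, Assumption 1 holds apart from its conditions on $r$, and $c$ is $(1/\Pi)$-strongly convex. Let $\tau\ge1/\Pi$.

There are absolute constants $C_4,C_5$ such that the following holds if $1-\gamma\le\Pi^{-C_4}$. Run Algorithm 1 on the new input as in Theorem 1, with $r=(\Pi/(1-\gamma))^{C_5}\sqrt{\log T}$ and $\Pi$ enlarged to cover $r$. Then
$$\mathbb E\,J(\pi_T)-J^*\le\frac1T\Big(\frac{\Pi\log T}{1-\gamma}\Big)^{O(n)},$$
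where $J^*$ is the optimum over all policies on $\mathbb R^k$.

**Proposition 1 (Lower bound).** For all $\gamma,\tau,T$, there are two LQR instances with $d=2$, $k=1$ and coefficients bounded by one such that any learner observing $T$ transitions has expected gap at least $\gamma^2(1-\gamma)/(16T)$ on one of them.

We can also let $m$, $\tau$ and $1-\gamma$ tend to zero. Let $J_0$ be the discounted cost with $\tau=0$, and let $\bar J=\limsup_N\frac1N\sum_{j<N}\mathbb E\,c(z_j)$. For these two criteria, competing policies need not have densities.

**Corollary 2 (No regularization; time-average cost).** Suppose Assumption 1 holds, and Assumption 2 holds with $m=0$ for every $\gamma$. Let $\epsilon\in(0,1/2)$.

(a) With suitable parameters, Algorithm 1 finds a policy with expected $J_0$-gap at most $\epsilon$ in $\big(\Pi\log\frac1{(1-\gamma)\epsilon}\big)^{O(n)}\big((1-\gamma)\epsilon\big)^{-O(1)}$ iterations.

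(b) From one trajectory without resets, of expected length $(\Pi\log\frac1\epsilon)^{O(n)}\epsilon^{-O(1)}$, one obtains a policy with expected $\bar J$-gap at most $\epsilon$. This policy alternates between $\pi_T$ and short stretches of zero input.

### 4.1 Proof Sketch

We track the optimality gap, the on-policy size of the advantage and the on-policy critic error.

**Step 1: Gradient domination.** Drive the current policy and a competitor with the same noise. Convexity bounds their cost difference by a directional derivative along the current trajectory. The value function terms of $\nabla\mathcal A_\pi$ telescope in this direction, which gives Theorem 2.

**Step 2: Optimality gap analysis.** The function $Q_\theta-f_\theta$ is nearly a polynomial. An inverse inequality therefore replaces $\nabla\mathcal A_\theta$ by $\mathcal A_\theta$ itself.

**Step 3: Actor analysis.** Each actor step lowers the cost in proportion to the squared advantage, up to the critic error.

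**Step 4: Critic error analysis.** Within the critic's memory, the sampling distribution changes by a bounded factor. The critic's target moves only in proportion to the advantage. No lower bound on the feature covariance is needed.

**Step 5: Interconnected iteration system analysis.** The three bounds close when $\alpha/b$ is small. Exponential weights centered at time $T$ give the last-iterate bound.

## 5 Examples

The following families satisfy Assumption 2 for every $\gamma$. In each we take Assumption 1 as given.

**Linear dynamics.** Let $F$ be linear and $c-\frac m2\|u\|^2$ convex. The states are affine in the actions, so the assumption holds. This covers LQR with input constraints, fuel costs and soft state constraints, whose optimal policies are generally nonlinear.

**Monotone convex dynamics.** Let every coordinate of $F$, and the function $c-\frac m2\|u\|^2$, be convex in $z$ and nondecreasing in $x$. By induction, every coordinate of $x_j$ is convex in the actions, and so is each stage cost. Smoothed fluid queues with linear abandonment have this form.

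**General dynamics with a control penalty.** Let $c(x,u)=q(x)+g(u)$, where $q$ has bounded first and second derivatives but need not be convex. By Assumption 1(a), the second derivative of $\sum_j\gamma^jq(x_j)$ in a direction $(v_j)$ is bounded in absolute value by $C\sum_j\gamma^j\|v_j\|^2$, with $C$ determined by $F$ and $q$. It suffices that $g$ be $(C+m)$-strongly convex.

## 6 Conclusion and Discussion

The global optimality of single-timescale AC does not depend on quadratic value functions. Convexity in the action sequence is enough to turn on-policy accuracy into global optimality, at the rate known for LQR. Two questions remain open. One is whether an unpreconditioned critic with a $T$-independent stepsize ratio attains this rate. The other is whether $\tilde{\mathcal O}(\epsilon^{-1})$ holds for the time-average cost, where we prove only a polynomial bound.

# Supplementary Material

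## A Proof of Main Theorems

By Lemma 1, we fix $C_1$ so that $R\ge r$ and $\mathbb P(\|x_j\|+\|y_j\|>R)\le T^{-4}$ under every policy.

Call a function *tame* if its absolute value is at most $\Lambda(1+\|x\|^4)$. A tame function has mean at most $\Lambda$ at every time and under every policy. By Cauchy–Schwarz, the event above contributes at most $\Lambda/T$ to this mean.

No $\Lambda$ depends on $C_3$. We choose $C_3$ last, so that the finitely many requirements of the form $\Lambda\le S$ all hold.

Continue Algorithm 1 for all $t\ge0$ with the same parameters. A subscript $t$ refers to the policy $\pi_t$, and $\|\cdot\|_t$ is the norm of $L^2(\mu_t)$. Put
$$d_t=f_{\omega_t}-Q_t,\qquad a_t=\|\mathcal A_t\|_t,\qquad e_t=\|d_t\|_t,\qquad G_t=J(\pi_t)-J^*.$$
Each of $a_t,e_t,G_t$ lies in $[0,\Lambda]$. Let $N=\lceil(\log T)/b\rceil$. The choice of stepsizes gives
$$\max(1/T,\alpha^2)\le b\le\tfrac12,\qquad\alpha\le1/S,\qquad\alpha N\le2(\log T)/S,\qquad(1-b)^N\le1/T .$$

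### A.1 Gradient domination

**Lemma 3 (Entropy inequality).** Let $\nu,\nu'$ be densities on $\mathcal U$, with $\log\nu$ Lipschitz and $\int\nu'\log\nu'<\infty$. Let $\Phi$ be the Knothe–Rosenblatt map from $\nu$ to $\nu'$. Then
$$\int\nu'\log\nu'-\int\nu\log\nu\ \ge\ \int\langle\nabla\log\nu(u),\Phi(u)-u\rangle\,\nu(u)\,du .$$

**Proof of Theorem 2.** Since $\log\pi$ is Lipschitz and $\pi(\cdot|x)$ is a density on a cube, $\log\pi$ is bounded. By Lemma 1, $V_\pi$ has quadratic growth. Hence $PV_\pi$ is smooth, and $V_\pi=\mathbb E_\pi[Q_\pi+\tau\log\pi]$ is locally Lipschitz. Both gradients grow polynomially. Each $z_j$ has a density, so all derivatives below exist almost surely.

Let $\pi'$ be any policy of finite cost. Run $\pi$ and $\pi'$ with the same $x_0$ and the same noise. Given the joint past, draw $u_j\sim\pi(\cdot|x_j)$ and set $u_j'=\Phi_j(u_j)$, where $\Phi_j$ is the Knothe–Rosenblatt map from $\pi(\cdot|x_j)$ to $\pi_j'$. This map is built from conditional quantiles, so it is jointly measurable. The primed process has the law generated by $\pi'$.

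Put $v_j=u_j'-u_j$, define $\eta_j$ by (3), and let $\xi_j=(\eta_j,v_j)$. The vectors $\xi_j$ are uniformly bounded. Together with Lemma 1, this justifies the exchanges of sums, derivatives and expectations below.

*Cost.* The derivative of $\sum_j\gamma^jc(z_j)$ in the direction $(v_j)$ is $\sum_j\gamma^j\langle\nabla c(z_j),\xi_j\rangle$. Assumption 2 therefore gives, almost surely,
$$\sum_j\gamma^j\big[c(z_j')-c(z_j)\big]\ge\sum_j\gamma^j\Big[\langle\nabla c(z_j),\xi_j\rangle+\frac m2\|v_j\|^2\Big].\tag{4}$$

*Entropy.* The vector $\eta_j$ is determined before $u_j$ is drawn, and $\int\nabla_x\pi(u|x)\,du=0$. Hence $\mathbb E\langle\nabla_x\log\pi(u_j|x_j),\eta_j\rangle=0$. Applying Lemma 3 conditionally on the past gives
$$\mathbb E\big[\log\pi_j'(u_j')-\log\pi(u_j|x_j)\big]\ge\mathbb E\langle\nabla_z\log\pi(u_j|x_j),\xi_j\rangle.\tag{5}$$

*Value function.* We have $\nabla PV_\pi(z)=DF(z)^\top\mathbb E\,\nabla V_\pi(F(z)+w)$, and $(z_j,\xi_j)$ is independent of $w_j$. Therefore
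$$\mathbb E\langle\nabla PV_\pi(z_j),\xi_j\rangle=\mathbb E\langle\nabla V_\pi(x_{j+1}),\eta_{j+1}\rangle .$$
Since $\eta_0=0$, the following sum telescopes:
$$\sum_j\gamma^j\,\mathbb E\big\langle\nabla_z(\gamma PV_\pi-V_\pi)(z_j),\xi_j\big\rangle=0.\tag{6}$$

Combining (4), (5), (6) and the definition of $\Gamma$, we get
$$J(\pi')-J(\pi)\ge(1-\gamma)\sum_j\gamma^j\,\mathbb E\Big[\langle\nabla\mathcal A_\pi(z_j),\xi_j\rangle+\frac{m}{2(1+\Gamma^2)}\|\xi_j\|^2\Big].$$
The bracket is at least $-\frac{1+\Gamma^2}{2m}\|\nabla\mathcal A_\pi(z_j)\|^2$. Taking the infimum over $\pi'$ proves the theorem. ∎

### A.2 Optimality gap analysis

**Lemma 4 (Inverse inequality).** Let $\nu>0$ be a function on a box whose sides are at least $1/\ell$, and let $\log\nu$ be $\ell$-Lipschitz. Every polynomial $q$ of degree at most $p$ in each variable satisfies
$$\int(\partial_iq)^2\,\nu\le O(p^4\ell^2)\int q^2\,\nu .$$

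**Theorem 3.** There is $\Lambda_0$ with $1/\tau\le\Lambda_0\le\Lambda$ such that, for all $t$,
$$G_t\le\Lambda_0\,(a_t^2+b).\tag{7}$$

*Proof.* Drop the index $t$ and put $h=Q_\theta-f_\theta$. The function $\mathcal A-h$ depends only on $x$, and $\mathbb E_\pi[\mathcal A\,|\,x]=0$. Hence $\mathcal A=h-\mathbb E_\pi[h\,|\,x]$. Differentiating gives
$$\nabla_u\mathcal A=\nabla_uh,\qquad\nabla_x\mathcal A=\nabla_xh-\mathbb E_\pi[\nabla_xh\,|\,x]+\tau^{-1}\mathrm{Cov}_\pi(h,\nabla_xf_\theta\,|\,x).$$

Draw $x\sim\rho_\pi$, and draw $u,\tilde u$ independently from $\pi(\cdot|x)$. Let $g(x,u,\tilde u)=h(x,u)-h(x,\tilde u)$. Then $\mathbb E\,g^2=2a^2$. Since $\|\nabla f_\theta\|\le\Lambda$,
$$\mathbb E\|\nabla\mathcal A\|^2\le\mathbb E\|\nabla g\|^2+\Lambda a^2 .$$

Write $x=y+w$ as in Lemma 1, and let $\mathcal E=\{\|y\|\le R,\ x\in[-R,R]^d\}$. Since $\|\nabla g\|^2$ is tame, the complement of $\mathcal E$ contributes at most $\Lambda/T$.

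By Lemma 2, on $[-R,R]^d\times\mathcal U^2$ the function $g$ is within $O(1/T)$, in value and gradient, of the polynomial
$$q=\big(\phi(x,u)-\phi(x,\tilde u)\big)^\top\big(\omega^*(\theta)-\theta\big).$$
Given $y$ with $\|y\|\le R$, the density of $(x,u,\tilde u)$ has a $\Lambda$-Lipschitz logarithm on this box. Apply Lemma 4 conditionally on $y$ and average:
$$\mathbb E\big[\|\nabla q\|^2\mathbf 1_{\mathcal E}\big]\le\Lambda\,\mathbb E\big[q^2\mathbf 1_{\mathcal E}\big]\le\Lambda(a^2+1/T).$$
Thus $\mathbb E\|\nabla\mathcal A\|^2\le\Lambda(a^2+1/T)$, and Theorem 2 gives (7). ∎

### A.3 Actor analysis

**Lemma 5 (Change of measure).** If $|s-t|\le N$ and $g\ge0$ is tame, then $\mathbb E_{\mu_s}g\le2\,\mathbb E_{\mu_t}g+\Lambda/T$.

**Theorem 4.** For all $t$, and all $s$ with $|s-(t+1)|\le N$,
$$G_{t+1}\le G_t-\frac\alpha{8\tau}a_t^2+\frac{2\alpha}\tau e_t^2+\Lambda\alpha b,\tag{8}$$
$$\|Q_{t+1}-Q_t\|_s^2\le\Lambda\alpha^2(a_t^2+b).\tag{9}$$

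*Proof.* Fix $x$, and take means, variances and standard deviations (sd) under $\pi_t(\cdot|x)$. Let $g=f_{\omega_t}-f_{\theta_t}$ and $\zeta=(\alpha/\tau)(g-\mathbb Eg)$. Then $|\zeta|\le\Lambda\alpha\le1$ and $\pi_{t+1}/\pi_t=e^{-\zeta}/\mathbb E\,e^{-\zeta}$.

We have $|e^{-\zeta}-1+\zeta|\le\zeta^2$ and $1\le\mathbb E\,e^{-\zeta}\le1+\mathrm{Var}\,\zeta$. It follows that
$$\big\|\pi_{t+1}/\pi_t-1+\zeta\big\|_{L^2(\pi_t)}\le\Lambda\alpha^2\,\mathrm{sd}(g).$$
The KL divergence is at most the $\chi^2$ divergence, so $\mathrm{KL}(\pi_{t+1}\|\pi_t)\le\Lambda\alpha^2\,\mathrm{Var}\,g$.

Let $\psi_t$ be the function in (1) for $\pi=\pi_t$ and $\pi'=\pi_{t+1}$. Since $\mathbb E\mathcal A_t=0$,
$$\Big|\psi_t+\frac\alpha\tau\mathrm{Cov}(g,\mathcal A_t)\Big|\le\Lambda\alpha^2\big(\mathrm{sd}(g)\,\mathrm{sd}(\mathcal A_t)+\mathrm{Var}\,g\big).\tag{10}$$

Up to a function of $x$, we have $g=\mathcal A_t+d_t$. Hence
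$$\mathrm{Cov}(g,\mathcal A_t)\ge\tfrac12(\mathrm{Var}\,\mathcal A_t-\mathrm{Var}\,d_t),\qquad\mathrm{Var}\,g\le2\,\mathrm{Var}\,\mathcal A_t+2\,\mathrm{Var}\,d_t .$$
As $\alpha\le1/S$, inequality (10) yields
$$\psi_t\le-\frac\alpha{4\tau}\mathrm{Var}\,\mathcal A_t+\frac\alpha\tau\mathrm{Var}\,d_t .$$
Integrate against $\rho_{t+1}$ and use (1). Both variances are tame functions of $x$, so Lemma 5 gives (8).

Because $|g|\le\Lambda$, inequality (10) also gives $|\psi_t|\le\Lambda\alpha(\mathrm{sd}(\mathcal A_t)+\alpha)$. By (1), (2) and Lemma 5,
$$\|Q_{t+1}-Q_t\|_{t+1}^2\le\frac{\|\psi_t\|_{t+1}^2}{(1-\sqrt\gamma)^2}\le\Lambda\alpha^2(a_t^2+b).$$
The same pointwise bound on $\psi_t$, with (1) and the state bound (15) below, shows that $(Q_{t+1}-Q_t)^2/\alpha^2$ is tame. Another use of Lemma 5 gives (9). ∎

### A.4 Critic error analysis

We adapt the potential argument for the online Newton step [Hazan et al., 2007].

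**Theorem 5.** For every $s\ge0$,
$$b\sum_{i=0}^{N-1}(1-b)^{N-1-i}\,\mathbb E\,e_{s+i}^2\le\Lambda\alpha^2N\sum_{i=0}^{N-1}\mathbb E\,a_{s+i}^2+\Lambda b.\tag{11}$$

*Proof.* Let $\omega^\circ=\omega^*(\theta_s)$, which is determined before sample $s$ is drawn. For $t\ge s$, put
$$v_t=\omega_t-\omega^\circ,\qquad q_t=\phi^\top v_t,\qquad\Delta_t=f_{\omega^\circ}-Q_t,\qquad\ell_t=b\,\|\phi(z_t)\|^2_{\Sigma_{t+1}^{-1}}\in[0,1).$$
Then $d_t=q_t+\Delta_t$. The projection is nonexpansive in its own norm, so
$$\|v_{t+1}\|^2_{\Sigma_{t+1}}\le(1-b)\|v_t\|^2_{\Sigma_t}+b\,q_t(z_t)^2+\frac{\Lambda b}T+2\beta\delta_tq_t(z_t)+\frac{\beta^2}b\delta_t^2\ell_t .$$

*Mean update.* Let $\mathbb E_t$ condition on the earlier iterations. By the Bellman equation, $\mathbb E_t[\delta_t\,|\,z_t]=(\gamma P_{\pi_t}d_t-d_t)(z_t)$. By (2),
$$\mathbb E_t[\delta_tq_t(z_t)]\le-(1-\sqrt\gamma)\|q_t\|_t^2+2\|q_t\|_t\|\Delta_t\|_t\le-\frac{1-\gamma}4\|q_t\|_t^2+\frac4{1-\gamma}\|\Delta_t\|_t^2 .$$
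Moreover, $\delta_t^2$ is bounded by a tame function of $x_t$, and by $\Lambda$ when $z_t\in\mathcal Z$. Hence $\mathbb E[\delta_t^2\ell_t]\le\Lambda\,\mathbb E\ell_t+\Lambda/T$.

Using $\beta=4b/(1-\gamma)$ and $\|q_t\|_t^2\ge\frac12e_t^2-\|\Delta_t\|_t^2$, we obtain
$$\mathbb E\|v_{t+1}\|^2_{\Sigma_{t+1}}\le(1-b)\,\mathbb E\|v_t\|^2_{\Sigma_t}-\frac b2\mathbb E\,e_t^2+\Lambda b\,\mathbb E\big[\|\Delta_t\|_t^2+\ell_t+b\big].\tag{12}$$

*Moving target.* For $s\le t<s+N$, Lemma 2, inequality (9) and $\alpha N\le1$ give
$$\|\Delta_t\|_t^2\le\frac\Lambda T+2N\sum_{i=s}^{t-1}\|Q_{i+1}-Q_i\|_t^2\le\Lambda b+\Lambda\alpha^2N\sum_{i=s}^{s+N-1}a_i^2.\tag{13}$$

*Variance.* By the matrix determinant lemma,
$$(1-\ell_t)\det\Sigma_{t+1}=\det\big((1-b)\Sigma_t+bI/T\big)\ge(1-b)^M\det\Sigma_t .$$
Thus $\ell_t\le\log\det\Sigma_{t+1}-\log\det\Sigma_t+2bM$. Since $I/T\preceq\Sigma_t\preceq\Lambda I$,
$$\sum_{t=s}^{s+N-1}\ell_t\le M\log(\Lambda T)+2bMN\le\Lambda.\tag{14}$$

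Unroll (12) from $s$ to $s+N$. The initial term is at most $\Lambda(1-b)^N\le\Lambda b$. The weights $b(1-b)^{N-1-i}$ are each at most $b$ and sum to at most one. Inserting (13) and (14) proves (11). ∎

### A.5 Interconnected iteration system analysis

**Proof of Theorem 1.** Let $\lambda=\alpha/(32\tau\Lambda_0)\le\alpha$. For large $C_3$, we have $\lambda N\le1$ and $\lambda T\ge2\log T$. With $W_t=e^{-\lambda|t-T|}$, define
$$X=\sum_{t\ge0}W_t\,\mathbb E\,a_t^2,\qquad Y=\sum_{t\ge0}W_t\,\mathbb E\,e_t^2,\qquad Z=\sum_{t\ge0}W_t\,\mathbb E\,G_t .$$
These sums are finite, and $\sum_tW_t\le3/\lambda$. Weights at most $N$ steps apart differ by a factor of at most $e$.

*Critic.* Multiply (11) by $W_s$ and sum over $s\ge0$. Each $\mathbb E\,e_t^2$ with $t\ge N$ receives weight at least $W_t/6$. The terms with $t<N$ contribute at most $\Lambda N/T^2\le\Lambda b/\lambda$ to $Y$. Hence
$$Y\le\Lambda(\alpha N)^2X+\Lambda b/\lambda .$$

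*Actor.* Multiply (8) by $W_t$ and sum. Since $G_t\ge0$, summation by parts gives
$$\sum_tW_t\,\mathbb E(G_t-G_{t+1})\le W_0\Lambda+\lambda Z .$$
Here $W_0\le T^{-2}\le\alpha b$. Multiplying through by $8\tau/\alpha$ yields
$$X\le\frac Z{4\Lambda_0}+16Y+\Lambda b/\lambda .$$

*Gap.* Inequality (7) gives
$$Z\le\Lambda_0X+\Lambda b/\lambda .$$

For large $C_3$, we have $16\Lambda(\alpha N)^2\le\frac14$. The three inequalities then give $X\le\frac12X+\Lambda b/\lambda$. Therefore $X$, $Y$ and $Z$ are all at most $\Lambda b/\lambda$.

The interval $[T-1/\lambda,T]$ contains at least $1/\lambda$ integers, each with $W_t\ge1/e$. So some $s$ in it has $\mathbb E\,G_s\le e\lambda Z\le\Lambda b$. Sum (8) from $s$ to $T-1$ and use $\alpha/\lambda\le\Lambda$:
$$\mathbb E\,G_T\le\Lambda b+\frac{2e\alpha}\tau Y+\frac{\Lambda\alpha b}\lambda\le\Lambda b\le\frac{S^3}T .$$
The last $\lfloor1/\alpha\rfloor$ iterations also lie in this interval. Their average critic error is at most $2e\alpha Y\le\Lambda b\le S^3/T$. ∎

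## B Proof of Lemmas

**Proof of Lemma 1.** Take $y_j=F(z_{j-1})$ for $j\ge1$. View $x_j$ as a function of $x_0$ and of the pairs $(u_i,w_i)$ with $i<j$. It vanishes when $x_0=0$, $u_i=0$ and $w_i=-F(0)$. Assumption 1(a) and the mean value theorem give
$$\|x_j\|\le\Pi(1-1/\Pi)^j\|x_0\|+\Pi^2\sum_{i<j}(1-1/\Pi)^{j-1-i}\big(\|u_i\|+\|w_i\|+\Pi\big).\tag{15}$$
The triangle inequality for the sub-Gaussian norm bounds $\|x_j\|$, and then $\|y_j\|=\|x_j-w_{j-1}\|$. ∎

**Proof of Lemma 2.** On $\mathcal Z$, each feature is bounded by $2^{n/2}$ and its partial derivatives by $2^{n/2}p^2\Pi$. This gives the first claim.

A density on $\mathcal U$ with $\Lambda$-Lipschitz logarithm stays within a factor $e$ of its maximum on a cube of side $1/\Lambda$. It is therefore at most $\Lambda^k$. Also $\mathbb E_\pi\log\pi\ge-k\log(2r)$. Since $T\ge L$, we get $|\mathbb E_\pi\log\pi|\le O(C_2)\,\Pi\log T$. By (15),
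$$|V_\theta(x)|\le\frac{O(C_2)(\Pi\log T)^{O(1)}}{1-\gamma}\,(1+\|x\|^2),\tag{16}$$
where the exponent does not depend on $C_2$.

If $\|\mathrm{Im}\,z\|\le\Pi^{-2}$, then $\|\mathrm{Im}\,F(z)\|\le1/\Pi$. The modulus of the Gaussian density with complex mean $F(z)$ is then at most twice the density with mean $\mathrm{Re}\,F(z)$. Hence
$$h:=Q_\theta-c_0=c_1+\gamma PV_\theta$$
is holomorphic on this strip and obeys a bound of the form (16), with $\|z\|$ in place of $\|x\|$. Cauchy's estimate bounds $\nabla h$. The identity $V_\theta=\mathbb E_\pi[Q_\theta+\tau\log\pi_\theta]$ then bounds $\nabla V_\theta$. This gives the second claim.

Let $\kappa=1/(2\Pi^3R)$. The product of Bernstein ellipses with parameter $e^\kappa$, scaled to $\mathcal Z$, lies in the strip and has $|z_i|\le2R$. For $C_2$ large, $|h|\le\bar\omega$ there. Bernstein's coefficient bound, applied in each variable, shows that the Chebyshev coefficient of $h$ with multi-index $\iota$ is at most $2^n\bar\omega e^{-\kappa\|\iota\|_1}$.

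Let $\omega^*(\theta)$ collect the coefficients with $\|\iota\|_\infty\le p$. Bessel's inequality gives $\|\omega^*(\theta)\|\le\bar\omega$. The discarded terms and their gradients sum to at most $\Lambda e^{-\kappa p/2}$ on $\mathcal Z$. Here $\Lambda\le T^{O(C_2)}$ and $\kappa p\ge(\Pi\log T)^{C_2-C_1-4}$, so the sum is at most $1/T$ for large $C_2$. ∎

**Proof of Lemma 3.** The coordinate $\Phi_i$ takes values in $[-r,r]$ and is nondecreasing in $u_i$. It matches the conditional distribution functions of the $i$-th coordinate given the earlier ones. Differentiating these identities and multiplying them gives $\nu(u)=\nu'(\Phi(u))\prod_i\partial_i\Phi_i(u)$ almost everywhere. Hence
$$\int\nu'\log\nu'-\int\nu\log\nu=-\sum_i\int\nu\log\partial_i\Phi_i\ge-\sum_i\int\nu\,(\partial_i\Phi_i-1).$$
Fix the coordinates other than $u_i$. The singular part of the Stieltjes measure $d\Phi_i$ is nonnegative, so integration by parts gives
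$$\int\nu\,(\partial_i\Phi_i-1)\,du_i\le\big[\nu\,(\Phi_i-u_i)\big]_{-r}^{r}-\int(\Phi_i-u_i)\,\partial_i\nu\,du_i .$$
The boundary term is nonpositive because $-r\le\Phi_i\le r$. Integrate over the other coordinates and sum over $i$. ∎

**Proof of Lemma 4.** Divide each line parallel to axis $i$ into intervals $I$ of length between $1/\ell$ and $2/\ell$. On each, $\nu$ varies by a factor of at most $e^2$. The classical $L^2$ Markov inequality states that $\|q'\|_{L^2(I)}\le O(p^2/|I|)\,\|q\|_{L^2(I)}$ for polynomials of degree at most $p$. Apply it on each interval, sum, and integrate over the other coordinates. ∎

**Proof of Lemma 5.** Let $H=\lceil(\log T)/(1-\gamma)\rceil$. Line 5 of the algorithm gives $|\log\pi_s-\log\pi_t|\le\Lambda\alpha N\le1/(2H)$ everywhere. For $j<H$, the laws of $z_j$ under the two policies therefore have density ratio at most $e^{1/2}<2$. The times $j\ge H$ have total weight $\gamma^H\le1/T$, and $\mathbb E\,g(z_j)\le\Lambda$ at each of them. ∎

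## C Proof of Corollaries and the Lower Bound

**Proof of Corollary 1.** Work with the new input, so that $A$ is stable. Assumption 2 holds with $m=1/\Pi$. By Theorem 1, it suffices to find a nearly optimal policy supported on $[-r,r]^k$. In this proof, $C$ denotes $\Pi^{O(1)}$ and $C'$ denotes $(\Pi/(1-\gamma))^{O(1)}$, with the original $\Pi$.

*The optimal value.* Add a constant to $c$ so that $c\ge\|z\|^2/C$ and $\int e^{-c/(2\tau)}du\le1$ for all $x$. Every regularized stage cost then has nonnegative conditional mean. The optimal finite-horizon values satisfy $V_0=0$ and
$$V_{i+1}=-\tau\log\int e^{-(c+\gamma PV_i)/\tau}\,du .$$
They increase in $i$, and they are convex by Prékopa's theorem. They are bounded above by the value of the policy $\mathcal N(0,I)$. Their limit $V^*$ is thus a convex fixed point with
$$\|x\|^2/C\le V^*(x)\le C\|x\|^2+C',\qquad J^*\ge(1-\gamma)\,\mathbb E\,V^*(x_0).$$
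Let $Q^*=c+\gamma PV^*$ and $\pi^*=e^{(V^*-Q^*)/\tau}$. For a Markov policy $\pi$ with bounded actions, telescoping gives
$$J(\pi)-J^*\le\tau\,\mathbb E_{\rho_\pi}\mathrm{KL}(\pi\|\pi^*).\tag{17}$$

*Drift.* The density $\pi^*(\cdot|x)$ is $(1/C)$-strongly log-concave. So its entropy is at most $C$, and it puts mass at least $1-T^{-4}$ within distance $\varrho=C\sqrt{\log T}$ of its mean $\bar u(x)$. Jensen's inequality gives
$$c(x,\bar u)+\gamma V^*(Ax+B\bar u)\le\mathbb E_{\pi^*}Q^*\le V^*(x)+C .$$
Now $c(x,\bar u)\ge(V^*(x)-C')/C$. If $C_4$ is large, there is therefore $\vartheta\ge1/C$ with
$$V^*(Ax+B\bar u)\le(1-\vartheta)V^*(x)+C',\qquad\|\bar u\|^2\le C(1+V^*(x)).$$
Convexity and quadratic growth give $\|\nabla V^*(y)\|\le C'(1+\|y\|)$. Together with the lower bound on $V^*$, this yields $V^*(y+\xi)\le(1+\vartheta/2)V^*(y)+C'(1+\|\xi\|^2)$. Consequently
$$V^*(Ax+Bu+w)\le(1-\vartheta/2)V^*(x)+C'\big(1+\|u-\bar u\|^2+\|w\|^2\big).$$

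*Truncation.* Enlarge $\varrho$ so that $\mathbb P(\|w\|>\varrho)\le T^{-4}$. For a suitable $C'$, the set $\mathcal G=\{V^*\le C'\log T\}$ contains $x_0$ with probability at least $1-T^{-4}$. It is invariant as long as $\|u-\bar u\|\le\varrho$ and $\|w\|\le\varrho$.

On $\mathcal G$, let $\pi$ be $\pi^*$ conditioned on $\|u-\bar u\|\le\varrho$. Off $\mathcal G$, let $\pi$ be uniform on $[-r,r]^k$. For large $C_5$, this policy is supported on the cube.

On $\mathcal G$, the divergence in (17) is at most $2T^{-4}$. Off $\mathcal G$, it is at most $C'(1+\|x\|^2+r^2)$, and $\rho_\pi(\mathcal G^c)\le T^{-4}/(1-\gamma)$. By Cauchy–Schwarz and (15), $J(\pi)-J^*\le C'(\log T)/T^2$. ∎

**Proof of Proposition 1.** Take $c=\|x\|^2+u^2$, $D_0=I$, $y_0=0$ and $F_\pm(x,u)=(u\pm a x^{(2)},0)$, where $a^2=1/(4T)$. Solving the Bellman equation gives
$$Q_\pm^*=c+\gamma(u\pm ax^{(2)})^2+\text{const},\qquad\pi_\pm^*=\mathcal N\Big(\mp\frac{\gamma ax^{(2)}}{1+\gamma},\ \frac\tau{2(1+\gamma)}\Big).$$
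The gap of any policy is at least its first-step term $(1-\gamma)\tau\,\mathbb E\,\mathrm{KL}(\pi_0\|\pi_\pm^*)$. This is at least $(1-\gamma)(1+\gamma)$ times the expected squared difference of the means. So the two gaps of any policy sum to at least $(1-\gamma)\gamma^2a^2$.

The coordinate $x^{(2)}$ is standard normal whatever the learner does. Hence the two laws of the data have KL divergence $2a^2T=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two expected gaps therefore sum to at least $\frac12(1-\gamma)\gamma^2a^2$, which proves the claim. ∎

**Proof of Corollary 2.** (a) Set $m=\tau=(\epsilon/\Pi)^C$ for a large absolute constant $C$, and add $\frac m2\|u\|^2$ to $c_0$. Let $J$ be the resulting regularized cost. Every policy with densities satisfies $J_0\le J+\tau k\log(2r)$.

Conversely, take any policy and generate its actions $u_j$ from the actual noise. Play $(1-\tau)u_j+\tau\tilde u_j$, with the $\tilde u_j$ independent and uniform on $\mathcal U$. This defines a policy with densities at most $(2r\tau)^{-k}$. By Assumption 1(a), its states differ from the original ones by at most $\Pi^{O(1)}\tau$. Hence
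$$J^*\le\inf J_0+\Pi^{O(1)}\tau-\tau k\log(2r\tau).$$
The total bias is at most $\Pi^{O(1)}\tau\log(1/\tau)\le\epsilon/2$. Now apply Theorem 1 with $T$ large enough that $S^3/T\le\epsilon/2$.

(b) By Assumption 1(a), the system with zero input has a stationary law $\nu$. It has the form required of $x_0$, after enlarging $\Pi$ polynomially. Apply (a) with accuracy $\epsilon/2$, initial law $\nu$ and $1-\gamma=(\epsilon/\Pi)^C$.

*Restarts.* Play zero input for $H$ steps from a state $x$, and couple with a stationary copy through the same noise. Before the last noise is added, their expected distance is at most $\Pi^{O(1)}(1-1/\Pi)^H(1+\|x\|)$. Adding the last Gaussian noise turns this into a total variation bound of the same form.

With $H=\Pi^{O(1)}\log T$, such a stretch simulates a restart with failure probability at most $T^{-2}$. Since $|J_0|\le\Pi^{O(1)}$, simulating all $T$ restarts changes the expected gap by at most $\Pi^{O(1)}/T$.

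*Deployment.* Alternate these stretches with runs of $\pi_T$ of independent geometric lengths with mean $1/(1-\gamma)$. The stretches occupy a fraction at most $H(1-\gamma)$ of the time. Within the runs, age $j$ has frequency $(1-\gamma)\gamma^j$. By Lemma 1 and Cauchy–Schwarz, the time-average cost is at most
$$J_0(\pi_T)+\Pi^{O(1)}\big(H(1-\gamma)+1/T\big).$$

*Comparison.* Take any policy with time-average cost $\bar J$. Its expected stage costs are bounded. So its normalized discounted costs from time $s$ onward have infimum over $s$ at most $\bar J$.

Simulate this policy up to time $s$. Then replay its later actions, with the same noise, from an initial state drawn from $\nu$. By Assumption 1(a), the normalized discounted cost changes by at most $\Pi^{O(1)}(1-\gamma)$. Hence $\inf J_0\le\inf\bar J+\Pi^{O(1)}(1-\gamma)$.

For large $C$, these additional errors sum to at most $\epsilon/2$. The expected length of the learning trajectory is $T\big(H+1/(1-\gamma)\big)$, which has the stated order. ∎
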